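# The Bramble–Pasciak Comparison Theorem for Unscaled Preconditioners, and a Self-Scaling Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric saddle point systems with a positive definite leading block $A$, a negative semidefinite trailing block and a definite Schur complement. The Bramble–Pasciak reformulation requires a preconditioner scaled so that $A_0<A$. We extend its comparison theorem, with best constants, to every symmetric positive definite $A_0$, on the vectors whose first component satisfies $(A_0U,U)<(AU,U)$. This leads to a deterministic iteration which needs no scaling and no spectral information. In exact arithmetic, the leading term of its step count is within any prescribed factor greater than one of the usual bound for the best scaled Bramble–Pasciak method. The count grows like $K^{1/2}$, up to a logarithm, in the condition number $K$ of $A_0^{-1}A$. In contrast, Krylov methods with any polynomial block preconditioner whose coefficients are fixed independently of $K$ need order $K^{3/4}$ steps in the worst case.

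**1. Introduction.** The subject of this paper is the iterative solution of

$$\mathcal A\hat Z\equiv\begin{pmatrix}A&B^*\\ B&-C\end{pmatrix}\hat Z=\mathcal F \tag{1.1}$$

on a product $H_1\times H_2$ of nontrivial, finite-dimensional, real Hilbert spaces. Throughout, $A$ is symmetric positive definite, $C$ is symmetric positive semidefinite, and $S=C+BA^{-1}B^*$ is positive definite. Any preconditioner for $S$ is taken to be part of the inner product of $H_2$. Errors $Z=(U,V)$ are measured by

$$\|Z\|_*^2=\|U\|_A^2+\|V\|_S^2=(AU,U)+(SV,V).$$

Let $A_0$ be a symmetric positive definite preconditioner, with positive constants $\alpha_0,\alpha_1$ such that

$$\alpha_0(AU,U)\le (A_0U,U)\le\alpha_1(AU,U)\quad\text{for all }U\in H_1. \tag{1.2}$$

We write $K$ and $K_S$ for the condition numbers of $A_0^{-1}A$ and $S$.

Bramble and Pasciak [1] transformed (1.1) into a system with an operator $M$ which is symmetric in a special inner product. Their main theorem [1, Theorem 1] compares $M$ with $\operatorname{diag}(I,S)$, and the ratio of its two constants is $O(K)$ for a good scaling of $A_0$. Its hypothesis is

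$$\alpha_1<1. \tag{1.3}$$

Sharp eigenvalue bounds under (1.3) are due to Zulehner [17]. See also Notay [11], whose eigenvalue bounds allow (1.3) to fail.

Condition (1.3) amounts to a lower bound for the spectrum of $A_0^{-1}A$, and it is still described as a key difficulty of the method in [6]. An eigenvalue iteration, as proposed in [1, Remark 1], approaches the smallest eigenvalue from above. A random start gives probabilistic guarantees, after a number of steps depending on the dimension and on the unknown $K$ [8]. The variants in [6], [16] avoid (1.3), but their preconditioned operators are indefinite. The method of [15] needs a lower bound for a Schur complement instead. The accelerated method of [14] takes spectral bounds as input. For practical choices of the scalings see [10], and for Uzawa iterations with automatic relaxation see [7].

We prove three results.

First, (1.3) can be replaced by an inequality for the single vector to which the comparison is applied (Theorem 1). The best constants are given by a cubic equation. For example, if $\alpha_1\ge1$ and $(A_0U,U)\le\frac12(AU,U)$, their ratio is at most $6\alpha_1/\alpha_0$, however badly (1.3) fails.

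Second, we construct an iteration which works with every $A_0$ and uses no spectral information (Theorem 3). Let $\kappa_*$ be the sharp worst-case condition number of $M$ when both preconditioners are scaled in the best way allowed by (1.3). It is given in (2.9) and lies between $KK_S$ and $4KK_S$. For any chosen $0<\delta\le1/4$, in exact arithmetic, the iteration reduces the error by a factor $\varepsilon$ within

$$(1+c\sqrt\delta)\,\tfrac12\sqrt{\kappa_*}\,\ln(1/\varepsilon)+c_\delta\sqrt{\kappa_*}\,\ln(2\kappa_*) \tag{1.4}$$

steps. Here $c$ is absolute and $c_\delta$ depends only on $\delta$. The usual conjugate gradient count for the best scaled method is $\frac12\sqrt{\kappa_*}\ln(2/\varepsilon)$. Thus the hypothesis is removed while the leading term, including its constant, is essentially kept. We do not claim a faster rate when the best scalings are already known.

Third, no fixed reformulation achieves this (Theorem 4). Consider any block preconditioner which is a polynomial in the blocks of (1.1) and $A_0^{-1}$, with coefficients independent of $K$. For large $K$, every Krylov method with this preconditioner needs order $K^{3/4}\ln(1/\varepsilon)$ steps on some problem with $S=I$ and $A\le A_0$. If the preconditioned spectrum is positive on all such problems, the worst-case condition number is at least of order $K^2$. So (1.4) improves the exponent of $K$ for all methods in this class, including those of [6], [16] with constant parameters.

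The idea of running a method as if a definiteness assumption held, and extracting a violating vector when it is too slow, is taken from [2], [13]. Updating iteration parameters from computed spectral information goes back at least to [9]. What allows these ideas to be used here is that the comparison inequalities hold vector by vector, with constants that involve only the ratio $K$ in their quotient.

The comparison theorems are proved in Section 2. Section 3 describes and analyzes the iteration, and Section 4 treats fixed preconditioners. Section 5 records the consequence for the equations of elasticity and Stokes.

**2. The Comparison Theorem for an Unscaled Preconditioner.** For $\sigma>0$ let

$$\mathcal P=\begin{pmatrix}A_0&0\\ B&-\sigma I\end{pmatrix},\qquad M=\mathcal P^{-1}\mathcal A,\qquad \tilde M=\begin{pmatrix}I&0\\0&\sigma^{-1}S\end{pmatrix}.$$

For $Z=(U,V)$ and $Z'=(U',V')$ put

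$$[Z,Z']=((A-A_0)U,U')+\sigma(V,V').$$

With $\sigma=1$ these are the objects of [1]. We do not assume (1.3), so the form may be indefinite. Multiplying out gives

$$[MZ,Z']=\big((A_0^{-1}-A^{-1})(AU+B^*V),\,AU'+B^*V'\big)+(SV,V'). \tag{2.1}$$

Hence $M$ is always symmetric with respect to $[\cdot,\cdot]$. We write $\alpha=1-\alpha_0$.

**THEOREM 1.** *Let (1.2) hold, let $\alpha_0<t<1\le\alpha_1$, and set*

$$k=\frac{(1-\alpha_0)(\alpha_1-1)}{1-t},\qquad \chi(\nu)=\nu(\nu-1)(\nu-1-k)-(\nu-\alpha_0)(\nu-\alpha_1).$$

*The roots of $\chi$ are real and positive. Let $\nu_-$ be the smallest and $\nu_+$ the largest. Then every $Z=(U,V)$ with $(A_0U,U)\le t(AU,U)$ satisfies*

$$\nu_+^{-1}[\tilde MZ,Z]\le[MZ,Z]\le\nu_-^{-1}[\tilde MZ,Z]. \tag{2.2}$$

*Both constants are best possible. If $t\le1/2$, then $\nu_+\le2\alpha_1$ and $\nu_-\ge\alpha_0/3$.*

*Remark 1.* Under (1.3) we may take $\alpha_1=1$. Every $U$ is then admissible for some $t<1$, and $\chi(\nu)=(\nu-1)((\nu-1)^2-\alpha)$. The constants become $(1\pm\sqrt\alpha)^{-1}$, which is the sharp form of [1, Theorem 1].

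*Remark 2.* A restriction on $U$ cannot be avoided. If $(A_0U,U)\ge(AU,U)$, then $[\tilde MZ,Z]\le0$ for $Z=(U,0)$.

*Proof.* Choose an $A$-orthonormal basis $\varphi_i$ with $A_0\varphi_i=g_iA\varphi_i$, so that $\alpha_0\le g_i\le\alpha_1$. Write $U=\sum u_i\varphi_i$ and $A^{-1}B^*V=\sum y_i\varphi_i$. Then $(SV,V)=\sum y_i^2+(CV,V)$, and (2.1) becomes

$$[MZ,Z]=\sum(g_i^{-1}-1)(u_i+y_i)^2+(SV,V).$$

Let $f_\omega(g)=(1-\omega)/(1-\omega g)$. Completing the square in $y_i$ gives

$$\begin{aligned}[MZ,Z]={}&\omega(SV,V)+\sum(1-g_i)f_\omega(g_i)u_i^2\\&+\sum(g_i^{-1}-\omega)\Big(y_i+\frac{1-g_i}{1-\omega g_i}u_i\Big)^2+(1-\omega)(CV,V).\end{aligned} \tag{2.3}$$

The second line is nonnegative if $0<\omega<\min(1,1/\alpha_1)$. It is nonpositive if $\omega>1/\alpha_0>1$.

We next locate the roots. We have $\chi(0)<0<\chi(\alpha_0)$. If $\alpha_1>1$, then $k>\alpha_1-1$ and so $\chi(\alpha_1)<0$. Together with the factorization in Remark 1 for $\alpha_1=1$, this shows that there are three positive roots, with $\nu_-<\alpha_0$ and $\nu_+>\alpha_1$. Moreover,

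$$\chi(\nu)=(\nu-\alpha_1)\big((\nu-1)^2-\alpha\big)-(k+1-\alpha_1)\nu(\nu-1),$$

where $k+1-\alpha_1\ge0$. It follows that

$$(\nu_\pm-1)^2\ge\alpha. \tag{2.4}$$

Let $\nu$ be $\nu_+$ or $\nu_-$, and take $\omega=1/\nu$. By (2.3), the difference $[MZ,Z]-\nu^{-1}[\tilde MZ,Z]$ is at least $\sum\phi(g_i)u_i^2$ for $\nu_+$, and at most this sum for $\nu_-$. Here

$$\phi(g)=\nu-1-\frac{(\nu-1)^2}{\nu-g}-\frac{1-g}{\nu}.$$

Let $L$ be the affine function which agrees with $\phi$ at $\alpha_0$ and $\alpha_1$. The corresponding interpolant of $(\nu-g)^{-1}$ is $(\nu-\alpha_0-\alpha_1+g)/((\nu-\alpha_0)(\nu-\alpha_1))$. Therefore

$$L(t)=\frac{(1-t)\chi(\nu)}{\nu(\nu-\alpha_0)(\nu-\alpha_1)}=0,\qquad L(\alpha_0)=\frac{\alpha((\nu-1)^2-\alpha)}{\nu(\nu-\alpha_0)}.$$

For $\nu_+$, the function $\phi$ is concave on $[\alpha_0,\alpha_1]$, and $L\ge0$ on $[\alpha_0,t]$ by (2.4). If $U\ne0$, the mean $\bar g=\sum g_iu_i^2/\sum u_i^2$ lies in $[\alpha_0,t]$. Hence

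$$\sum\phi(g_i)u_i^2\ge L(\bar g)\sum u_i^2\ge0.$$

For $\nu_-$, the function $\phi$ is convex and $L\le0$ on $[\alpha_0,t]$, so both inequalities reverse. If $U=0$ the sum vanishes. This proves (2.2).

Now let $t\le1/2$, so that $k\le2(\alpha_1-1)$. For $\nu\ge2\alpha_1$ we have $\nu-1-k\ge1$, and hence $\chi(\nu)>0$. The reciprocals of the three roots have sum

$$\frac{1+k+\alpha_0+\alpha_1}{\alpha_0\alpha_1}\le\frac3{\alpha_0}.$$

These facts give the last assertion.

For sharpness, take $H_1=H_2=\mathbb R^2$, $A=B=I$, $C=0$ and $A_0=\operatorname{diag}(\alpha_0,\alpha_1)$. Choose $U$ with $\bar g=t$, and choose $V$ so that the squares in the second line of (2.3) vanish. Every inequality above is then an equality. ∎

To keep the best constant in the iteration count, we need a second consequence of (2.3). Split $((A-A_0)U,U)=N_+(U)-N_-(U)$, where

$$N_+(U)=\sum_{g_i<1}(1-g_i)u_i^2,\qquad N_-(U)=\sum_{g_i>1}(g_i-1)u_i^2.$$

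For $0\le\alpha\le1$ and $x>0$, let $\Lambda(\alpha,x)$ be the larger root of $(\Lambda-1)(\Lambda-x)=\alpha x$. Equivalently,

$$\Lambda(\alpha,x)=\max\{\xi_1^2+2\sqrt{\alpha x}\,\xi_1\xi_2+x\xi_2^2:\ \xi_1,\xi_2\ge0,\ \xi_1^2+\xi_2^2=1\}.$$

These descriptions show that $\Lambda$ is nondecreasing in both variables and that

$$\max(1,x)\le\Lambda(\alpha,x)=x\Lambda(\alpha,1/x)\le1+x. \tag{2.5}$$

They also give, for $\alpha'\ge\alpha$ and $b\ge1$,

$$\Lambda(\alpha',bx)\le b\big(1+\sqrt{\alpha'-\alpha}\big)\Lambda(\alpha,x). \tag{2.6}$$

**THEOREM 2.** *Let (1.2) hold with $\alpha_0<1$. Let $0<\delta<1$ and $x>0$, and let $Z=(U,V)$ satisfy $N_-(U)\le\delta^3N_+(U)$. If $(SV,V)\le x\sigma\|V\|^2$, then*

$$[MZ,Z]\le\frac{\Lambda(\alpha,x)}{(1-\delta)\alpha_0}[Z,Z]. \tag{2.7}$$

*If $(SV,V)\ge x\sigma\|V\|^2$, then*

$$[MZ,Z]\ge\frac{1-\delta}{\max(1,\alpha_1)\,\Lambda(\alpha,1/x)}[Z,Z]. \tag{2.8}$$

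*Remark 3.* Let $s_{\min},s_{\max}$ be the extreme eigenvalues of $S$. Under (1.3), $N_-$ vanishes and we may let $\delta\to0$. This recovers the known kind of bound (cf. [11], [17])

$$\operatorname{cond}(M)\le\alpha_0^{-1}\Lambda(\alpha,s_{\max}/\sigma)\,\Lambda(\alpha,\sigma/s_{\min}).$$

Equality holds if the system contains the two scalar blocks $A=1$, $A_0=\alpha_0$, $C=0$ with $B^2=s_{\min}$ and $B^2=s_{\max}$. Now (1.3) forces $\alpha_0<1/K$, and the Schwarz inequality gives $\Lambda(\alpha,x)\Lambda(\alpha,y)\ge\Lambda(\alpha,\sqrt{xy})^2$. The infimum of the bound over $\sigma$ and all admissible multiples of $A_0$ is therefore

$$\kappa_*=K\,\Lambda\big(1-1/K,\sqrt{K_S}\big)^2. \tag{2.9}$$

By (2.5), $KK_S\le\kappa_*\le4KK_S$.

*Proof.* Write $\Lambda=\Lambda(\alpha,x)$. Then $\Lambda>\max(1,x)$ and $\Lambda^2-(1+x)\Lambda+\alpha_0x=0$. Put $D=\sigma\|V\|^2+N_+(U)$, so that $(1-\delta)D\le[Z,Z]\le D$.

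For (2.7), take $\omega=\Lambda/(\alpha_0x)>1/\alpha_0$. On $g\ge\alpha_0$ the function $f_\omega$ is positive and decreasing. The quadratic equation gives $f_\omega(\alpha_0)=\Lambda/\alpha_0$. Thus (2.3) yields $[MZ,Z]\le(\Lambda/\alpha_0)D$, which proves (2.7).

For (2.8), put $\lambda=x/\Lambda=1/\Lambda(\alpha,1/x)$ and

$$\omega=\frac{1-\delta}{\max(1,\alpha_1)\Lambda}.$$

For $g\le1$, $f_\omega(g)$ is nondecreasing in $g$ and nonincreasing in $\omega$. So for $\alpha_0\le g\le1$ we have

$$f_\omega(g)\ge f_{1/\Lambda}(\alpha_0)=\lambda\qquad\text{and}\qquad f_\omega(g)\ge1-\omega\ge\delta.$$

For $1<g\le\alpha_1$ we have $0<f_\omega(g)\le1/\delta$. Hence

$$\sum(1-g_i)f_\omega(g_i)u_i^2\ge\big(\max(\lambda,\delta)-\delta^2\big)N_+(U)\ge(1-\delta)\lambda N_+(U).$$

Since $\omega x\le(1-\delta)\lambda$, (2.3) gives $[MZ,Z]\ge\omega xD$. This proves (2.8). ∎

**3. The Self-Scaling Iteration.** We now use Section 2 with $\mu A_0$ in place of $A_0$, and let the iteration select $\mu$ and $\sigma$. The symbols $\mathcal P$, $M$, $[\cdot,\cdot]$ and $N_\pm$ refer to the current values. If $a_{\min},a_{\max}$ are the extreme eigenvalues of $A_0^{-1}A$, we may take

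$$\alpha_0=\mu/a_{\max},\qquad \alpha_1=\mu/a_{\min}.$$

The *residual* of an iterate $Z$ is $R=\mathcal P^{-1}(\mathcal F-\mathcal AZ)$. We measure residuals in the norm

$$|(U,V)|^2=(AU,U)+\sigma\|V\|^2.$$

We shall use the Chebyshev estimate [5, Section 3.1]. For $0<a\le b$ there is a real polynomial $p$ of degree at most $n$ such that

$$p(0)=1,\qquad p\ge1\ \text{on }(-\infty,0],\qquad |p|\le2e^{-2n\sqrt{a/b}}\ \text{on }[a,b]. \tag{3.1}$$

The iteration uses two tests. For the first, let $\varrho(U)=(AU,U)/(A_0U,U)$. Let $\varrho_n(U)$ be the minimum of $\varrho$ on the span of $(A_0^{-1}A)^jU$, $0\le j\le n$. It is a Ritz value of the ordinary Lanczos process.

For the second, let $X_n$ be the $n$th conjugate gradient iterate for $AX=B^*V$, with preconditioner $A_0$ and initial value zero. Put

$$\tau(V)=\frac{(SV,V)}{\|V\|^2},\qquad \tau_n(V)=\frac{(CV,V)+(B^*V,X_n)}{\|V\|^2}.$$

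Since $\|V\|^2(\tau-\tau_n)=\|X-X_n\|_A^2$, the standard conjugate gradient estimates give

$$\tau_1(V)\ge\tau(V)/K,\qquad (1-4e^{-4n/\sqrt K})\,\tau(V)\le\tau_n(V)\le\tau(V). \tag{3.2}$$

By convention, $\varrho(0)=\varrho_n(0)=\infty$ and $\tau(0)=\tau_n(0)=0$.

Fix $0<\delta\le1/4$. Put $\gamma=1+\delta$, and let $J$ be the least integer with $\Gamma\equiv\gamma^{J-1}\ge1/\delta$. The state of the iteration consists of an iterate $Z$, two positive numbers $\mu$ and $s$, and a counter $l$. Initially $Z=Z_0$ and $l=0$, while $\mu=\varrho(U)/\gamma^2$ and $s=\tau_1(V)$ for arbitrary nonzero $U$ and $V$. The following cycle is repeated.

1. Write $l=qJ+j$ with $0\le j<J$. Set $n=\lceil\gamma^q\rceil$ and $\sigma=s\gamma^{-j}$. Compute the residual $R=(U_R,V_R)$, and stop if $R=0$.

2. Run the three-term Lanczos process for $M$ in the form $[\cdot,\cdot]$ to generate $\mathcal K=\operatorname{span}\{R,\dots,M^nR\}$. If a nonzero Lanczos vector $Y=(U,V)$, possibly $R$ itself, has $[Y,Y]\le0$, set $a'=\varrho(U)$ and $s'=0$, and go to 5.

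3. The form is now positive definite on $\mathcal K$. By the minimal residual method [12], find $Z'\in Z+\operatorname{span}\{R,\dots,M^{n-1}R\}$ whose residual $R'=(U',V')$ minimizes $[R',R']$. If $|R'|\le e^{-1/\delta^2}|R|$, replace $Z$ by $Z'$ and end the cycle. This is a *success*.

4. Compute vectors $Z_\pm=(U_\pm,V_\pm)$ which maximize and minimize $[MY,Y]/[Y,Y]$ over $\mathcal K$. Set
$$a'=\min\{\varrho_n(U_+),\varrho_n(U_-),\varrho(U')\},\qquad s'=\tau_n(V_+).$$

5. The cycle is a *failure*, and $Z$ is left unchanged. If $U_R\ne0$, replace $s'$ by $\max\{s',\|BU_R\|^2/\|U_R\|_A^2\}$. If $a'<\gamma\mu$, replace $\mu$ by $a'/\gamma^2$. If $s'>\gamma s$, replace $s$ by $s'$. If neither inequality holds, increase $l$ by one.

A *step* means at most one application of each of $A$, $A_0^{-1}$, $B$, $B^*$, $C$, together with a bounded number of vector operations. Scalar work on the tridiagonal Lanczos matrices is not counted. A success takes at most $n+c$ steps, and a failure at most $cn$.

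The Ritz vectors $Z_\pm$ can be formed by repeating the recurrence, so only a bounded number of vectors is stored. As in [1, Remark 7], $A_0$ itself is never applied. Indeed, every first component tested is the image under $A_0^{-1}$ of a known vector, provided the initial $U$ is chosen in that form.

**THEOREM 3.** *Let $A_0$ be any symmetric positive definite preconditioner for (1.1). Let $0<\delta\le1/4$ and $0<\varepsilon<1$, and let $Z_0$ be arbitrary. In exact arithmetic, the iteration above achieves*

$$\|\hat Z-Z\|_*\le\varepsilon\|\hat Z-Z_0\|_*$$

*within the number of steps given in (1.4), with $\kappa_*$ as in (2.9). The constant $c$ is absolute, and $c_\delta$ depends only on $\delta$.*

*Remark 4.* The iteration need never reach a scaling which satisfies (1.3). Only the few vectors examined in a failure are tested. The bound does not involve the dimension or the original scaling of either preconditioner.

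*Proof.* We first bound the parameters. Every finite $a'$ is a value of $\varrho$. Every $s'$ is at most $s_{\max}$, by (3.2) and the inequality $\|BU\|^2\le s_{\max}\|U\|_A^2$. An update divides $\mu$, or multiplies $s$, by at least $\gamma$. Thus at all times

$$a_{\min}\le\gamma^2\mu\le a_{\max},\qquad s_{\min}/K\le s\le s_{\max}. \tag{3.3}$$

In particular $\alpha_0<1$. There are at most $\log_\gamma K$ updates of $\mu$, and at most $\log_\gamma(KK_S)$ updates of $s$.

The main task is to bound the counter. Put

$$\theta=\frac{\gamma^{5/2}(1+\sqrt{2\delta})}{1-\delta},\qquad n_0=\frac{\gamma\theta\sqrt{\kappa_*}}{2\delta^2}.$$

Let $q_*$ be the least integer with $\gamma^{q_*}\ge n_0$. Let $j_*$ be the largest integer in $[0,J-1]$ with $x\equiv\gamma^{j_*}\le\sqrt{K_S}$. We claim that $l$ never exceeds $l_*=q_*J+j_*$.

Suppose that a cycle with $l=l_*$ increases the counter. In this cycle $s=x\sigma$ and $n\ge n_0\ge\sqrt K/(2\delta^2)$. An exit from item 2 would give $U\ne0$ and $a'\le\mu$, and so would cause an update of $\mu$. Hence item 4 was reached, and

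$$\varrho_n(U_\pm)\ge\gamma\mu,\qquad \varrho(U')\ge\gamma\mu,\qquad \tau_n(V_+)\le\gamma s. \tag{3.4}$$

Let $U$ be $U_+$ or $U_-$. In the notation of Section 2, put $b_i=1/g_i$ and $w_i=g_iu_i^2$. The $b_i$ are the eigenvalues of $(\mu A_0)^{-1}A$, so $b_i\le\gamma^2K$ by (3.3). Take $p$ from (3.1) for the interval $[\delta,\gamma^2K]$. On that interval

$$p^2\le4\exp(-2\delta^{-3/2}/\gamma)\le\delta^3,$$

because $\delta\le1/4$. Apply the first inequality of (3.4) to the vector $p((\mu A_0)^{-1}A-I)U$. This gives

$$0\le\sum(b_i-\gamma)\,p(b_i-1)^2w_i\le-N_-(U)+\delta^3N_+(U).$$

For the last inequality, terms with $b_i\le1$ are at most $-(1-b_i)w_i$. Terms with $1<b_i<\gamma$ are nonpositive, and the others are at most $\delta^3(b_i-1)w_i$. Thus Theorem 2 applies to both $Z_+$ and $Z_-$.

We have $1-4e^{-4n/\sqrt K}\ge1/\gamma$. By (3.2), (3.3) and (3.4),

$$(SV_+,V_+)\le\gamma^2x\sigma\|V_+\|^2,\qquad (SV_-,V_-)\ge\frac{x}{K_S}\sigma\|V_-\|^2.$$

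Let $T$ be the compression of $M$ to $\mathcal K$ with respect to $[\cdot,\cdot]$. Its extreme eigenvectors are $Z_\pm$. By Theorem 2, $T$ is positive definite and

$$\operatorname{cond}(T)\le\frac{\max(1,\alpha_1)}{(1-\delta)^2\alpha_0}\,\Lambda(\alpha,\gamma^2x)\,\Lambda(\alpha,K_S/x).$$

By (3.3), $\max(1,\alpha_1)/\alpha_0\le\gamma^2K$ and $\alpha\le1-1/K+2\delta$. Write $\Lambda_*(y)=\Lambda(1-1/K,y)$. Then (2.6) gives

$$\operatorname{cond}(T)\le\frac{\gamma^4(1+\sqrt{2\delta})^2}{(1-\delta)^2}\,K\,\Lambda_*(x)\Lambda_*(K_S/x).$$

We next check that $\Lambda_*(x)\Lambda_*(K_S/x)\le\gamma\Lambda_*(\sqrt{K_S})^2$. If $x>\sqrt{K_S}/\gamma$, this follows from monotonicity and (2.6). Otherwise $j_*=J-1$, so $x\ge1/\delta$, and (2.5) gives

$$\Lambda_*(x)\Lambda_*(K_S/x)=K_S\Lambda_*(1/x)\Lambda_*(x/K_S)\le\gamma K_S\Lambda_*(K_S^{-1/2})\le\gamma\Lambda_*(\sqrt{K_S})^2.$$

Consequently $\operatorname{cond}(T)\le\theta^2\kappa_*$.

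For polynomials of degree at most $n$ we have $p(M)R=p(T)R$. Hence (3.1) yields

$$[R',R']\le4e^{-4n/(\theta\sqrt{\kappa_*})}[R,R].$$

Always $[R,R]\le|R|^2$. The second inequality of (3.4) gives $|R'|^2\le(\gamma/\delta)[R',R']$. Since $n\ge n_0$,

$$|R'|\le2\sqrt{\gamma/\delta}\;e^{-1/\delta^2-1/\delta}|R|\le e^{-1/\delta^2}|R|.$$

The cycle would thus have been a success. This contradiction proves the claim.

It follows that there are at most $c_\delta\ln(2\kappa_*)$ failures in all. Also $n\le\gamma n_0+1$ in every cycle, so that a success takes at most

$$(1+c\sqrt\delta)\frac{\sqrt{\kappa_*}}{2\delta^2} \tag{3.5}$$

steps.

We next estimate the effect of a failure on the residual. Denote the new quantities by bars, and let $\vartheta=\mu/\bar\mu\ge1$. Since $Z$ is unchanged,

$$\bar U_R=\vartheta U_R,\qquad \bar\sigma\bar V_R=\sigma V_R+(\vartheta-1)BU_R.$$

Item 5 ensures that $\|BU_R\|^2\le\gamma\bar s\|U_R\|_A^2$. Moreover, $\sigma\le\bar s\le\Gamma\bar\sigma$. So the new residual, in the new norm, is at most $c_\delta\vartheta|R|$. By (3.3), the product of all the factors $\vartheta$ is at most $K$. After $m$ successes, therefore,

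$$|R|\le(2\kappa_*)^{c_\delta}e^{-m/\delta^2}|R_0|, \tag{3.6}$$

where $R_0$ is the first residual and each residual is measured in its own norm.

Finally, we pass from residuals to errors. Let $\hat Z-Z=(E_1,E_2)$ and $h=E_1+A^{-1}B^*E_2$. Then

$$U_R=(\mu A_0)^{-1}Ah,\qquad \sigma S^{-1}V_R=E_2+S^{-1}B(U_R-h).$$

The maps $A^{-1}B^*$ and $S^{-1}B$ are contractions between the norms $\|\cdot\|_S$ and $\|\cdot\|_A$. The operator $(\mu A_0)^{-1}A$ is $A$-symmetric, with spectrum in $[1/K,\gamma^2K]$. Hence $\|\hat Z-Z\|_*$ and $\|(U_R,\sigma S^{-1}V_R)\|_*$ agree within a factor $cK$. By (3.3), the spectrum of $\sigma S^{-1}$ lies in $[(\Gamma KK_S)^{-1},K_S]$. So $\|\hat Z-Z\|_*$ and $|R|$ agree within a factor $c_\delta\kappa_*^2$.

By (3.6), the required reduction holds once

$$m\ge\delta^2\big(\ln(1/\varepsilon)+c_\delta\ln(2\kappa_*)\big).$$

Multiplying by (3.5), and adding the cost of all the failures, gives (1.4). ∎

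**4. Fixed Block Preconditioners.** One may ask whether a different algebraic reformulation would make the adaptation unnecessary. We show that it would not, even for a favorable class of problems. Let $\mathcal C_K$ consist of all systems (1.1), of any dimensions, with

$$A_0=I,\qquad K^{-1}I\le A\le I,\qquad C=0,\qquad BA^{-1}B^*=I.$$

On this class, Theorem 3 with $\delta=1/4$ gives $O(\sqrt K\ln(2K/\varepsilon))$ steps.

A *fixed block preconditioner* is a matrix $Q=(Q_{ij})$ in which each $Q_{ij}:H_j\to H_i$ is a finite real linear combination of products of $A$, $B$, $B^*$ and identities. The coefficients and the degrees are arbitrary, but they do not depend on the system or on $K$. On $\mathcal C_K$ this covers the inverses of the block diagonal, block triangular and block factorization preconditioners built from $A_0$ and the identity of $H_2$ with constant parameters. It also covers the normal equations.

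A Krylov method for $Q\mathcal A\hat Z=Q\mathcal F$, started at zero, has error $p(Q\mathcal A)\hat Z$ after $N$ iterations. Here $p$ is a real polynomial of degree at most $N$ with $p(0)=1$.

**THEOREM 4.** *For each fixed block preconditioner $Q$ there are positive constants $c_Q$ and $K_Q$ such that the following hold for $K\ge K_Q$.*

*(a) For every $N\ge1$ there is a system in $\mathcal C_K$, with solution $\hat Z\ne0$, such that*

$$\|p(Q\mathcal A)\hat Z\|_*\ge\tfrac12\exp(-c_QNK^{-3/4})\,\|\hat Z\|_*$$

*for all real polynomials $p$ of degree at most $N$ with $p(0)=1$.*

*(b) Suppose that $Q\mathcal A$ has only real positive eigenvalues for every system in $\bigcup_{K'}\mathcal C_{K'}$. Then for some system in $\mathcal C_K$ the ratio of its extreme eigenvalues is at least $K^2/c_Q$.*

*Remark 5.* Both exponents are attained. On $\mathcal C_K$ we have $\|\mathcal A\|\le2$, and the positive eigenvalues of $\mathcal A$ are at least $1/K$. For an eigenvalue $-x<0$, the relations $B(A+xI)^{-1}B^*V=xV$ and $A+xI\le(1+xK)A$ give $x\ge1/(2\sqrt K)$. With $Q=I$, the two-interval estimate for the minimal residual method [5, Section 3.1] then gives $O(K^{3/4}\ln(2K/\varepsilon))$ iterations. With $Q=\mathcal A$, the eigenvalues are positive and their ratio is $O(K^2)$.

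The proof uses potential theory, as is customary for Krylov methods [3]. We need the following standard consequence of Beurling's projection theorem [4, Section III.9].

*Beurling's estimate.* There is an absolute constant $c_0\ge1$ with the following property. Let $v$ be subharmonic near the disc $|\lambda|\le\rho$, and let $v\le H$ on this disc, where $H\ge0$. Let $0<r<\rho$, and suppose that $v\le0$ on a curve joining $\{|\lambda|\le r\}$ to $\{|\lambda|=\rho\}$. Then

$$v(\lambda)\le c_0H\sqrt{r/\rho}\qquad\text{for }|\lambda|\le r. \tag{4.1}$$

*Proof of Theorem 4.* In this proof constants may depend on $Q$, and $K$ is large. Let $\Sigma_K$ be the union of the spectra of $Q\mathcal A$ over $\mathcal C_K$. It is bounded, and it increases with $K$. If it contains zero for some $K$, then (a) is immediate and the hypothesis of (b) fails. We therefore assume that it never does.

Take $A=\operatorname{diag}(1,t)$ and $B=(1,0)$. Then $Q\mathcal A$ has the eigenvalue $t\pi(t)$, where $\pi(A)$ is the part of $Q_{11}$ containing no factor $B$. The polynomial $\pi$ is not zero, so $\Sigma_K$ contains a nondegenerate real interval independent of $K$.

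Fix $p$ as in (a), and define the subharmonic function

$$v(\lambda)=\frac1N\ln\frac{|p(\lambda)|}{\sup_{\Sigma_K}|p|}.$$

Then $v\le0$ on $\Sigma_K$. By Bernstein's bound for the growth of a polynomial off an interval, $v\le c$ on each fixed disc. We shall show that

$$v(0)\le cK^{-3/4}. \tag{4.2}$$

At the same time we show that, under the hypothesis of (b), $\Sigma_K$ contains a point of size $O(K^{-2})$.

Display the lowest terms of $Q$ as

$$Q=\begin{pmatrix}q_1I+\cdots&\beta_1B^*+\cdots\\ \beta_2B+\cdots&q_2I+\beta_3BB^*+\cdots\end{pmatrix}.$$

If $(A,B)$ is replaced by $(tA,\sqrt t\,B)$, the omitted terms are $O(t)$ in $Q_{11}$. They are $O(t^{3/2})$ off the diagonal and $O(t^2)$ in $Q_{22}$.

*Case 1: $q_1=0$.* The curve $t\pi(t)$, $1/K\le t\le1$, joins a point of size $O(K^{-2})$ to the fixed point $\pi(1)\ne0$. By (4.1), $v(0)\le c/K$. Both assertions hold.

In the remaining cases we divide $Q$ by $q_1$, which is positive in the situation of (b). Thus $q_1=1$, and $\Sigma_K$ contains an interval $[2/K,c_1]$ with $c_1>0$ fixed.

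*Case 2: $q_2\ne0$.* Take the scalar system $A=\zeta^2$, $B=\zeta$. It belongs to $\mathcal C_K$ for real $\zeta$ with $K^{-1/2}\le|\zeta|\le1$. We have

$$Q\mathcal A=\zeta\left\{\begin{pmatrix}0&1\\ q_2&0\end{pmatrix}+O(\zeta)\right\}.$$

So there is an eigenvalue $\lambda(\zeta)=\sqrt{q_2}\,\zeta+O(\zeta^2)$, analytic near zero. It cannot be positive for both signs of $\zeta$, so this case does not occur in (b).

The function $t\mapsto\max_\pm v(\lambda(\pm\sqrt t))$ is subharmonic in a fixed disc about zero, the singularity at zero being removable. It is bounded above by $c$ there, and it is nonpositive at the real points $t\ge1/K$ of the disc. By (4.1) it is at most $cK^{-1/2}$ for $|t|\le1/K$. Since $\lambda'(0)\ne0$, it follows that $v\le cK^{-1/2}$ on a disc $|\lambda|\le c_2K^{-1/2}$.

Apply (4.1) again in this disc, with the segment $[2/K,c_2K^{-1/2}]$. We obtain $v(0)\le cK^{-1/2}K^{-1/4}$, which is (4.2).

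It remains to treat $q_2=0$. Put $d=1+\beta_1+\beta_2$ and $\eta=\beta_1\beta_2-\beta_3$. Fix a pair $(A,B)$ with $BA^{-1}B^*=I$. The pair $(tA,\sqrt t\,B)$ belongs to $\mathcal C_K$ for $c/K\le t\le t_0$, where $t_0>0$ is fixed. Conjugation by $\operatorname{diag}(I,\sqrt t\,I)$ turns its preconditioned matrix into a polynomial in $t$ of the form

$$t(G+O(t)),\qquad G=\begin{pmatrix}A+\beta_1B^*B&B^*\\ \beta_2BA+\beta_3BB^*B&\beta_2BB^*\end{pmatrix}. \tag{4.3}$$

*Case 3: $q_2=\eta=0$.* Take $A=B=1$, for which the range $1/K\le t\le1$ is admissible. Then $G$ has trace $d$ and determinant $\eta=0$. So $Q\mathcal A$ has trace $dt+O(t^2)$ and determinant $O(t^3)$.

At $t=1/K$ one eigenvalue is therefore $O(K^{-3/2})$. Follow it continuously to $t=1$, where it becomes one of two fixed nonzero numbers. Then (4.1) gives (4.2).

Suppose that both eigenvalues are positive. If $d\ne0$, the smaller is at most twice the determinant divided by the trace. If $d=0$, it is at most the trace. In either event it is $O(t^2)$, as required for (b).

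*Case 4: $q_2=0$ and $\eta\ne0$.* Take

$$B=(0,1),\qquad A=\begin{pmatrix}w&w\xi\\ w\xi&1+w\xi^2\end{pmatrix},\qquad w>0.$$

Then $A$ is positive definite and $BA^{-1}B^*=1$. Subtract $\beta_2B$ times the first block row of $\lambda I-G$ from the second. Expanding the determinant gives

$$\det(\lambda I-G)=(\lambda-w)(\lambda^2-d\lambda+\eta)-w\xi^2\lambda^2.$$

As $w\to\infty$, two roots tend to those of $(1+\xi^2)\lambda^2-d\lambda+\eta$. After multiplication by $\sqrt{1+\xi^2}$, these tend to $\pm\sqrt{-\eta}$ as $\xi\to\infty$. We can thus fix $\xi$, and then $w$, so that $G$ has two simple nonzero eigenvalues whose arguments are within $\pi/20$ of two opposite directions.

By (4.3), these give two analytic arcs of eigenvalues issuing from zero. In a sufficiently small fixed disc $|\lambda|\le\rho$, the modulus increases along each arc, and the arcs stay within $\pi/10$ of the two directions. Their points of modulus at least $r\equiv c_3/K$ belong to $\Sigma_K$. In particular, this case does not occur in (b).

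The arcs divide the disc into two domains, each contained in a sector of opening $6\pi/5$. If $\psi$ is the angle measured from the axis of such a sector, the harmonic function $|\lambda|^{3/4}\cos(3\psi/4)$ is at least $\cos(9\pi/20)|\lambda|^{3/4}$ in that sector.

Put $m(y)=\max\{0,\max_{|\lambda|\le y}v\}$. We have $v\le m(r)$ on both arcs, and $v\le c$ on $|\lambda|=\rho$. The maximum principle in the two domains yields

$$m(y)\le m(r)+cy^{3/4}\qquad\text{for }0<y\le\rho.$$

On the other hand, (4.1) in the disc of radius $4c_0^2r$ gives $m(r)\le\frac12m(4c_0^2r)$. Combining the two inequalities gives $m(r)\le cr^{3/4}$, which proves (4.2).

The class $\mathcal C_K$ is closed under orthogonal direct sums. For (b), take the sum of a system having an eigenvalue $O(K^{-2})$ and a fixed system in $\mathcal C_1$.

For (a), (4.2) says that $\sup_{\Sigma_K}|p|\ge\exp(-cNK^{-3/4})$ for every admissible $p$. By compactness of the unit sphere in the polynomials of degree at most $N$, there is a finite set $F\subset\Sigma_K$ such that $\max_F|p|\ge\frac12\sup_{\Sigma_K}|p|$ for all of them. The minimax theorem then provides weights $w_\lambda\ge0$, with sum one, such that

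$$\sum_{\lambda\in F}w_\lambda|p(\lambda)|^2\ge\tfrac14\exp(-2cNK^{-3/4})$$

for every admissible $p$.

For each $\lambda\in F$ with $w_\lambda>0$, choose a system in $\mathcal C_K$ and a complex eigenvector $z_\lambda$ of $Q\mathcal A$ for $\lambda$. Normalize it by

$$\|\operatorname{Re}z_\lambda\|_*^2+\|\operatorname{Im}z_\lambda\|_*^2=w_\lambda.$$

Form the direct sum of two copies of each of these systems. Let $\hat Z$ have the components $\operatorname{Re}z_\lambda$ and $\operatorname{Im}z_\lambda$, and let $\mathcal F=\mathcal A\hat Z$. Then $\|\hat Z\|_*=1$ and

$$\|p(Q\mathcal A)\hat Z\|_*^2=\sum_{\lambda\in F} w_\lambda|p(\lambda)|^2.$$

This proves (a). ∎

**5. Application to Elasticity and Stokes.** Consider the mixed discretizations of [1, Section 3], with spaces satisfying the inf-sup condition uniformly in the mesh size $h$. The proof of [1, Theorem 2] bounds $K_S$ independently of $h$ and of Poisson's ratio. Theorem 3 with $\delta=1/4$ therefore has the following consequence.

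**COROLLARY.** *For these discretizations and any symmetric positive definite preconditioner $A_0$, the iteration of Section 3 reduces the error in $\|\cdot\|_*$ by a factor $\varepsilon$ within $c\sqrt K\ln(2K/\varepsilon)$ steps of exact arithmetic. The constant $c$ is independent of $h$, of Poisson's ratio and of $A_0$.*

In particular, a symmetric multigrid cycle with $A\le A_0$, which violates (1.3), can be used without modification and without an estimate of its contraction number. The constants in Section 3 were chosen to make the proof simple, and we have not studied rounding errors or carried out numerical experiments.
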